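\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=2.2em}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathcal T}

\title{How Far Can Verification Move\\ the Risk of a Wrong Cascade?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Cheredina and Lukyanov, agents with a binary signal may pay a
common positive cost for an imperfect public test. The test proves state one with
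probability $p$ in that state, and proof earns a fixed bounty. We show that, for all
parameters, the expected number of agents who act at a belief where behavior reveals
the signal is at most 42, and that this constant is best possible. In state one,
learning therefore ends within $42+1/p$ periods on average. At every prior,
verification never raises the ex ante probability of a wrong terminal action. At a
symmetric prior, whenever tests occur, it cuts the state-zero error by more than a
tenth and less than triples the state-one error. Both constants are sharp. When a
failed test weighs at least as much as a signal, we give the terminal probabilities
as explicit series for every prior, cost, and bounty. For some rational parameters
the probability of a wrong cascade is transcendental.
\end{abstract}

\noindent\textit{Keywords:} Information cascades, Social learning, Costly
verification, Hard evidence, Absorption time\\
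\textit{JEL classification:} D83; D82; C73

\section{Introduction}\label{sec:intro}

Suppose that a number of companies depend on one software library and decide, one
after another, whether to drop it. Each has a private hint about its safety. Each
can also commission an audit, which may uncover a flaw if there is one, and a
sponsor pays for any flaw that is documented. Later companies see who ordered an
audit and how it ended. A clean audit reassures them, sometimes wrongly. The sponsor
would like to know whether the audits can leave the industry worse informed than it
would have been without them, and how long the matter will stay open.

\citet{CL} model this situation, with state one standing for the flaw. They prove
three things about where learning ends. It ends in finite expected time (their
Theorem~5.9). For one choice of test, cost, and bounty at a symmetric prior,
verification removes the wrong cascade in state zero, makes it more likely in state
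one, and lowers the average error (Proposition~5.11). The terminal probabilities
have closed forms when the prior is symmetric and a failed test exactly cancels a
favorable signal (Theorem~5.12). We strengthen the first result and take the other
two beyond their special parameter values. Throughout, the test is imperfect, the
cost is common and positive, and the bounty is fixed.

Consider time first. Their bound is exponential in the length of a run of
unfavorable signals that forces a cascade. The length they use diverges as the test
or the signal becomes weak and as the bounty grows. We show that on average at most
42 agents act at a belief where behavior reveals the signal, whatever the
parameters, and that 42 cannot be lowered (Theorem~\ref{thm:time}). The expected
duration is then at most $42+1/p$ in state one, where $p$ is the success probability
of a test. In state zero it is at most logarithmic in the bounty. Neither bound
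depends on the precision of the signal.

Can verification do harm on average? A test adds evidence, but it can also hide a
signal that the action would have disclosed, and a failure can stop learning early.
Theorem~\ref{thm:accuracy} shows that the ex ante error never rises, for any prior,
precisions, cost, and bounty.

The two states do not share this gain equally. Let the prior be symmetric and the
signal be correct with probability $3/4$. Without tests the errors are $4/13$ in
state zero and $1/13$ in state one. Over all test qualities, costs, and bounties
under which someone tests, the supremum of the first is $13/121$ and that of the
second is $5/24$. Theorem~\ref{thm:errors} gives both suprema for every signal
precision at the symmetric prior. Proposition~\ref{prop:sign} gives regions of
parameters in which the state-one error rises and falls.

Finally, Theorem~\ref{thm:exact} gives the terminal probabilities at every prior,
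cost, and bounty whenever a failure weighs at least as much as a signal. The earlier
closed forms lie on the boundary of this region. In its interior the answer is a
scalar series, which for some rational parameters has a transcendental sum. For
weaker tests we obtain only a sum over paths.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} recalls the
model. Section~\ref{sec:records} locates the beliefs at which signals are revealed.
Section~\ref{sec:learning} contains the results, and Section~\ref{sec:conclusion}
concludes. The extremal constructions and one longer proof are in
Appendix~\ref{app}.

\section{Related literature}\label{sec:lit}

Cascades with bounded private information go back to \citet{Banerjee} and
\citet{BHW}, and \citet{SS} develop the martingale analysis of public beliefs.
\citet{BV} and \citet{Ali} ask whether learning is complete when information must be
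bought. \citet{HSW} compute the probability that consumers stop searching a good
product.

Our starting point is \citet{CL}. The model, the shape of the testing set, the
belief transitions, and the bound $1/p$ on the expected number of tests in state one
are theirs. So is the use of the odds at entry to pass from one state to the other,
which is a form of Wald's likelihood-ratio identity. They also observe that at a
symmetric prior the average error falls if no upper cascade can be reached.
Theorem~\ref{thm:accuracy} needs neither condition.

Better information need not make cascades more reliable. \citet{PP} find this for
asymmetric signal accuracies, and \citet{LSB} for noise in the observation of
actions. Theorem~\ref{thm:accuracy} says that optional tests with a fixed bounty
produce no such reversal in the ex ante error, relative to having no tests.

When two kinds of news have unequal weights, public log odds follow a walk with
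unequal steps, as in \citet{PB}. For asymmetric binary signals, \citet{WPB} observe
that generically a single history survives at each date. They obtain series with
integer parts in the exponents, which reduce to finite expressions when the ratio of
the steps is rational. Theorem~\ref{thm:exact} uses the same idea, applied to the
beliefs at successive tests. The transcendence theorem that we apply to our example
is due to \citet{LvdP}, and we quote it from \citet{BL}.

\section{Model}\label{sec:model}

The state $\theta\in\{0,1\}$ equals one with probability $\pi\in(0,1)$. Agents move
in sequence. Each receives a high or a low signal, conditionally independent across
agents, which agrees with the state with probability $q\in(1/2,1)$. She may then pay
$c>0$ for a test. In state one a test independently succeeds with probability
$p\in(0,1)$, and in state zero it fails. Success proves state one, pays her $V\ge0$,
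and ends the process. She then chooses an action in $\{0,1\}$ and earns one if it
matches the state. The decision to test, the outcome, and the action are public.
Agents are Bayesian. An indifferent agent does not test, and she breaks a tie
between actions in favor of one.

Write
\begin{gather*}
 d=1-q,\qquad D=1-qd,\qquad \Lambda=q/d,\qquad \lambda=\log\Lambda,\\
 \beta=1-p,\qquad \alpha=-\log\beta,\qquad \kappa=p(1+V).
\end{gather*}
Beliefs are measured in log odds on state one. A signal moves them by $\pm\lambda$
and a failure by $-\alpha$. The public log odds after $t$ agents are $Y_t$, starting
from $y_0=\log(\pi/(1-\pi))$. Subscripts on $\Pr$ and $\E$ indicate the state. The
\emph{benchmark} is the same model without tests. We say that verification is
\emph{used} if a test occurs with positive probability.

\section{Where are signals revealed?}\label{sec:records}

An agent who assigns probability $x$ to state one gains
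\begin{equation}\label{eq:gain}
 G(x)=\begin{cases}\kappa x-c,&x\le1/2,\\
 pVx-c+\max\{1-(2-p)x,\,0\},&x\ge1/2,\end{cases}
\end{equation}
from testing \citep[Proposition~4.1]{CL}. Let $Z$ be the set of private log odds at
which $G>0$. Unless she finds proof, the agent leaves one of four records. She
abstains and takes action $a$, or she tests, fails, and takes action $a$. The
private log odds that produce these records form the sets
\[
 N_0=(-\infty,0)\setminus Z,\quad N_1=[0,\infty)\setminus Z,\quad
 F_0=Z\cap(-\infty,\alpha),\quad F_1=Z\cap[\alpha,\infty).
\]
The next lemma restates Theorem~4.3 of \citet{CL} in the form we need.

\begin{lemma}\label{lem:four}
Each of the four sets is an interval, possibly empty.
\begin{enumerate}[label=(\roman*)]
\item If $c<\kappa/2$ (\emph{low cost}), put $\ell=\log(c/(\kappa-c))<0$. Then
$N_0=(-\infty,\ell]$, $F_0=(\ell,u)$ for some $u\in(0,\alpha]$, and $F_1$ is empty
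or an upper half-line.
\item If $c\ge\kappa/2$ (\emph{high cost}), put $\ell=0$. Then $N_0=(-\infty,0)$ and
$Z=(r,\infty)$ for some $r\in[0,\infty]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The gain increases up to $1/2$, where it equals $\kappa/2-c$. It is convex above
$1/2$, so $N_1$ is an interval. Its remaining kink is at $x=1/(2-p)$, whose log odds
are $\alpha$. It is affine between $1/2$ and this kink and nondecreasing afterwards.
With $G(1/2)>0$ these facts give (i). With $G(1/2)\le0$ the interval $N_1$ starts at
zero, which gives (ii).
\end{proof}

At public log odds $y$ the two types hold $y-\lambda$ and $y+\lambda$. Call $y$
\emph{separating}, and write $y\in S$, if these points lie in different intervals.
If both lie in $N_0$, then $y$ is a \emph{lower trap}, $y\in\T_0$. If both lie in
$N_1$, it is an \emph{upper trap}, $y\in\T_1$. Otherwise both types test and leave
the same record, and we call $y$ \emph{pooling}.

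Because the four sets are intervals, every pooling belief belongs to $Z$ and no trap
does. Also $Z\subset(\ell,\infty)$. With low cost, $\T_0=(-\infty,\ell-\lambda]$ and
$\T_1\subset(\lambda,\infty)$. With high cost, $\T_0=(-\infty,-\lambda)$ and
$\T_1\subset[\lambda,\infty)$.

The three cuts between the four intervals may be very far apart. To measure
positions without reference to those distances, let $K(y)$ be the largest number of
points of $S\cap(-\infty,y]$ whose pairwise distances are at least $\lambda$.

\begin{lemma}\label{lem:rank}
The function $K$ is nondecreasing and takes values in $\{0,\ldots,6\}$. It satisfies
$K(y+\lambda)\le K(y)+1$ for every $y$, and $K(y-\lambda)\le K(y)-1$ for $y\in S$.
\end{lemma}

\begin{proof}
The beliefs $y$ for which a given cut separates $y-\lambda$ from $y+\lambda$ form a
half-open interval of length $2\lambda$. So $S$ is a union of at most three such
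intervals, and each contains at most two points of an admissible collection. The
interval $(y,y+\lambda]$ contains at most one. If $y\in S$, it can be added to any
collection counted by $K(y-\lambda)$.
\end{proof}

\section{Learning at arbitrary precisions}\label{sec:learning}

\subsection{Transitions}

Put $\Gamma(z)=z-\alpha\one\{z\in Z\}$. In the absence of proof, Bayes' rule gives
\begin{equation}\label{eq:step}
 Y_{t+1}=\begin{cases}
 \Gamma(Y_t\pm\lambda),&Y_t\in S,\text{ after a high or a low signal},\\
 Y_t-\alpha,&Y_t\text{ pooling},\\
 Y_t,&Y_t\text{ a trap}.\end{cases}
\end{equation}
Let $\tau$ be the number of agents who act until proof or entry into a trap. The
events $L$ and $U$ are entry into $\T_0$ and $\T_1$. The errors in the two states
are $\Pr_1(L)$ and $\Pr_0(U)$. A finite history $h$ without proof that leads from
$y_0$ to $y$ satisfies
\begin{equation}\label{eq:lr}
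 \Pr\nolimits_1(h)=e^{y-y_0}\Pr\nolimits_0(h).
\end{equation}

\subsection{How long learning lasts}

Let $R$ and $M$ count the agents who act at separating and at pooling beliefs, so
that $\tau=R+M$.

\begin{theorem}\label{thm:time}
For all $q,p,c,V$, and $\pi$, we have $\E_\theta R\le42$ in each state, and
\begin{equation}\label{eq:time}
 \E_1\tau\le42+\frac1p,\qquad
 \E_0\tau\le43+\frac{(y_0-\ell)^++16}{\alpha}.
\end{equation}
In each state the supremum of $\E_\theta R$ over the parameters equals $42$. If
$V\to\infty$ with the other parameters fixed, then $\liminf\E_1\tau\ge1/p$ and
$\E_0\tau=\alpha^{-1}\log V+O(1)$.
\end{theorem}

\begin{proof}
For $j=1,\ldots,6$ let $S_j=\{y\in S:K(y)=j\}$, and let $R_j$ count the visits to
$S_j$. Define
\[
 \phi_j(k)=\frac{\Lambda^{\min\{k,j\}}-1}{\Lambda^j(q-d)},\qquad k\ge0 .
\]
This function is nonnegative and nondecreasing. For $k\ge1$ it satisfies
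\[
 \phi_j(k)-q\phi_j(k-1)-d\phi_j(k+1)=\one\{k=j\}.
\]
In state zero, at a separating belief, Lemma~\ref{lem:rank} and \eqref{eq:step} show
that $K$ falls by at least one with probability $q$, and otherwise rises by at most
one. At any other belief it cannot rise. Hence $\phi_j(K(Y_t))$ plus the number of
visits to $S_j$ before date $t$ is a supermartingale. From every prior,
\begin{equation}\label{eq:green}
 \E_0R_j\le\phi_j(j)=(1+\Lambda^{-1})\sum_{i=0}^{j-1}\Lambda^{-i}
 \le1+\frac{2j-1}{\Lambda}\le2j .
\end{equation}

For state one, the Markov property lets us start at a point $y\in S_j$. Any two
points of $S_j$ are less than $\lambda$ apart, by the last inequality of
Lemma~\ref{lem:rank}. Using \eqref{eq:lr} and \eqref{eq:green},
\[
 \E_1R_j=1+\sum_{t\ge1}\E_0\bigl[e^{Y_t-y}\one\{Y_t\in S_j\}\bigr]
 \le1+\Lambda(\E_0R_j-1)\le2j .
\]
Summing over $j$ gives $\E_\theta R\le42$ in both states.

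Every agent at a pooling belief tests. In state one each test ends the process with
probability $p$, so $\E_1M\le1/p$. In state zero consider $X_t=(Y_t-\ell+\alpha)^+$.
Pooling beliefs exceed $\ell$, so each pooling date lowers $X_t$ by exactly
$\alpha$. A separating date raises it by at most $\lambda$, and only after a high
signal. Therefore $\alpha\,\E_0M\le X_0+d\lambda\,\E_0R$. Now
$X_0\le(y_0-\ell)^++\alpha$ and $d\lambda\le\lambda e^{-\lambda}\le1/e$. Since
$42/e<16$, this proves \eqref{eq:time}. The two claims of sharpness are proved in
Appendix~\ref{app:time}.
\end{proof}

The state-one bound holds from every belief. Applying Markov's inequality to
successive blocks gives $\Pr_1(\tau>jm)\le2^{-j}$ with $m=\lceil84+2/p\rceil$.

\subsection{Verification never lowers terminal accuracy}

Let $\mathcal E=\pi\Pr_1(L)+(1-\pi)\Pr_0(U)$ be the ex ante error, and let
$\mathcal E^b$ be its benchmark value.

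\begin{theorem}\label{thm:accuracy}
For all $q,p,c,V$, and $\pi$, we have $\mathcal E\le\mathcal E^b$. If $\pi<q$, the
inequality is strict exactly when verification is used.
\end{theorem}

By \eqref{eq:lr}, $\mathcal E=(1-\pi)\E_0\min\{1,e^{Y_\tau}\}$. In the same way
$\mathcal E^b=(1-\pi)f(y_0)$, where
\[
 f(y)=\begin{cases}
 e^y,&y<-\lambda,\\
 (d^2+de^y)/D,&-\lambda\le y<0,\\
 (d+d^2e^y)/D,&0\le y<\lambda,\\
 1,&y\ge\lambda.\end{cases}
\]
Indeed, the benchmark reveals signals on $[-\lambda,\lambda)$, and there $f$ solves
$f(y)=qf(y-\lambda)+df(y+\lambda)$. In state zero a test simply lowers the belief,
so the theorem would be easy if $f$ were increasing. But $f$ jumps down at
$-\lambda$, and a failure can carry the belief across that jump. The proof replaces
$f$ by a function adapted to the testing rule.

\begin{proof}
Put $w(y)=1$ for $y\ge\lambda$, and for $y<\lambda$ put
\[
 w(y)=\min\bigl\{e^y,\ (d^2+de^y)/D,\ (d+d^2e^y)/D\bigr\}.
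\]
The three terms are smallest on $(-\infty,-2\lambda]$, $[-2\lambda,0]$, and
$[0,\lambda)$, respectively. Thus $w\le f$, with equality outside
$(-2\lambda,-\lambda)$. Since $d+dq<D$, the function $w$ is strictly increasing on
$(-\infty,\lambda]$. Let $W(y)=e^y$ on $\T_0$ and $W(y)=w(y)$ elsewhere. Then
$W\le f$, and $W(y)=\min\{1,e^y\}$ at every trap. We claim that
\begin{align}
 qW(y-\lambda)+dW(y+\lambda)&\le W(y)&&\text{for }y\notin\T_0,\label{eq:Wa}\\
 W(z-\alpha)&\le W(z)&&\text{for }z\in Z,\label{eq:Wb}
\end{align}
and that \eqref{eq:Wb} is strict if $z-\alpha<\lambda$.

First, $w$ satisfies \eqref{eq:Wa} at every $y$. For $y<0$ it is a minimum of
functions $A+Be^y$, each of which gives equality. For $0\le y<\lambda$ it agrees
with $f$ at the three points. For $y\ge\lambda$ it is at its maximum. Passing from
$w$ to $W$ changes a term of \eqref{eq:Wa} only if
$y-\lambda\in\T_0\cap(-2\lambda,-\lambda)$. In that case $-\lambda<y<0$ and $W$
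agrees with $f$ at all three points. This proves \eqref{eq:Wa}.

If $z-\alpha\notin\T_0$, then \eqref{eq:Wb} and its strict form follow from the
monotonicity of $w$. Suppose that $z-\alpha\in\T_0$. The ratio $w(y)/e^y$ is
nonincreasing for $y\le0$, and $w(0)=d(1+d)/D>1/\Lambda$. As $\ell\le0$ and
$z>\ell$,
\[
 W(z-\alpha)\le e^{\ell-\lambda}<e^\ell w(0)\le w(\ell)<w(z)=W(z).
\]

Recall that pooling beliefs lie in $Z$. By \eqref{eq:step}, \eqref{eq:Wa}, and
\eqref{eq:Wb}, $W(Y_t)$ is a bounded supermartingale in state zero. Hence
$\E_0\min\{1,e^{Y_\tau}\}\le W(y_0)\le f(y_0)$.

If verification is not used, the process is the benchmark. Suppose that it is used,
that $y_0<\lambda$, and that $\mathcal E=\mathcal E^b$. Every inequality applied at
a reachable belief must then be an equality. Since \eqref{eq:Wa} is strict on
$[\lambda,2\lambda)$, no separating belief in that interval is reachable, and so no
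belief at or above $2\lambda$ is reachable either. Any reachable failure therefore
leads to $y'=z-\alpha$ for some $z\in Z$ with $z<2\lambda$. Equality in
\eqref{eq:Wb} requires $y'\ge\lambda$. Thus $y'$ is not separating. It is not a
trap, because $z\in Z$ lies between $y'$ and $y'+\lambda$. So $y'$ is pooling and
another failure follows. Repeating the argument gives infinitely many consecutive
falls of size $\alpha$ that stay above $\lambda$, which is impossible.
\end{proof}

\subsection{How far can each error move?}

In this subsection $\pi=1/2$. The benchmark errors in states zero and one are
\[
 b_0=\frac dD=\frac{\Lambda+1}{\Lambda^2+\Lambda+1},\qquad
 b_1=\frac{d^2}D=\frac1{\Lambda^2+\Lambda+1}.
\]
With high cost and $r\ge2\lambda$, private log odds never exceed $2\lambda$ and
nobody tests. If verification is used at high cost, we therefore have $r<2\lambda$.
The interval $N_1=[0,r]$ is then too short to hold both types, and
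$\T_1=\varnothing$.

\begin{theorem}\label{thm:errors}
Fix $q$ and let $\pi=1/2$. Taking suprema over all $(p,c,V)$ for which verification
is used,
\begin{align}
 \sup\Pr\nolimits_0(U)&=\frac{\Lambda^3-1}{\Lambda^5-1}<\frac9{10}\,b_0,
 \label{eq:sup0}\\
 \sup\Pr\nolimits_1(L)&=\frac{d^2(1+2q)}{q}<3\,b_1.\label{eq:sup1}
\end{align}
The ratios of the suprema to $b_0$ and $b_1$ tend to $9/10$ and $3$ as
$q\downarrow1/2$.
\end{theorem}

\begin{proof}
For state zero we may assume low cost. Put $m=\min\{\ell,-2\lambda\}$, and let
$J(y)$ count the members of $\{m-\lambda,\,m,\,-\lambda,\,0,\,\lambda\}$ that are
strictly below $y$. These five points are at least $\lambda$ apart, so
$J(y+\lambda)\le J(y)+1$. Also $J(y-\lambda)\le J(y)-1$ for
\[
 y\in(m-\lambda,m+\lambda]\cup(-\lambda,2\lambda].
\]
This set contains every separating $y\le\lambda$. Indeed, beliefs at or below
$m-\lambda$ are traps. The interval $(m+\lambda,-\lambda]$ is nonempty only if
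$m=\ell$, and then its points are pooling because both types lie in
$(\ell,0]\subset F_0$.

Above $\lambda$ the function $J$ takes its largest value, five. Since
$q\Lambda^{-1}+d\Lambda=1$, it follows that $\Lambda^{J(Y_t)}$ is a supermartingale
in state zero. It starts at $\Lambda^3$, equals $\Lambda^5$ on $\T_1$, and is always
at least one. Thus $\Lambda^3\ge\Lambda^5\Pr_0(U)+1-\Pr_0(U)$, which is the upper
bound in \eqref{eq:sup0}.

For state one, \eqref{eq:lr} gives $\Pr_1(L)=\E_0[e^{Y_\tau}\one_L]$. If
$\ell<-\lambda$, all lower traps lie below $-2\lambda$ and $\Pr_1(L)<\Lambda^{-2}$.
If $\ell\ge-\lambda$, two initial low signals are revealed without a test and lead
to the trap $-2\lambda$. This history has probability $q^2$ in state zero, and every
other lower entry has odds below $1/\Lambda$. In both cases
\[
 \Pr\nolimits_1(L)<q^2\Lambda^{-2}+(1-q^2)\Lambda^{-1}=d^2(1+2q)/q .
\]

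Appendix~\ref{app:errors} shows that both bounds are approached. After clearing
denominators, the strict inequality in \eqref{eq:sup0} reads
$9\Lambda^5+8\Lambda^4>2\Lambda^3+12\Lambda^2+2\Lambda+1$. The one in
\eqref{eq:sup1} reads $(2q-1)(1-q^2)>0$. Both hold for $q\in(1/2,1)$ and become
equalities at $q=1/2$.
\end{proof}

At a symmetric prior, then, any verification that is used helps in state zero. In
state one the direction depends on the cost relative to the return from testing.

\begin{proposition}\label{prop:sign}
Let $\pi=1/2$ and suppose that verification is used. If $c/\kappa<q(1-q)$, then
$\Pr_1(L)<b_1$. On the other hand, $\Pr_1(L)>b_1$ if either
\begin{enumerate}[label=(\alph*)]
\item $p\le1/2$ and $c/\kappa\ge(1-p)/(2-p)$, or
\item $p\le(3-\sqrt5)/2$ and $c/\kappa\ge1-q$.
\end{enumerate}
If $1-1/\sqrt3<p\le1/2$ and the cost condition in (a) fails, then $\Pr_1(L)<b_1$ for
all $q$ close enough to $1/2$.
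\end{proposition}

The proof is in Appendix~\ref{app:sign}. Condition (a) does not involve $q$.
Proposition~5.11 of \citet{CL} concerns the point $p=1/2$, $V=2$, $c=7/10$, where
$c/\kappa=7/15$. At $p=1/2$ and low cost, we now see that the state-one error rises
for every signal precision if and only if $c/\kappa\ge1/3$.

\subsection{Terminal probabilities}

We follow the process from one test to the next. Say that a test takes place
\emph{at} $z$ if its failure would leave the public at $z-\alpha$. Let
$\Sigma=Z\cup\T_0\cup\T_1$. Its complement lies in the bounded set $S$.

For $x\in\Sigma$ let $\eta_x$ be the point mass at $x$. For $x\notin\Sigma$ take the
least $i,j\ge1$ with $x-i\lambda\in\Sigma$ and $x+j\lambda\in\Sigma$, and put
\[
 \eta_x(x+j\lambda)=\frac{1-\Lambda^{-i}}{1-\Lambda^{-i-j}}=1-\eta_x(x-i\lambda).
\]
Let $\nu_y=q\,\eta_{y+\lambda}+d\,\eta_{y-\lambda}$ for $y\in S$. For $y\notin S$
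let $\nu_y$ be the point mass at $y$.

\begin{lemma}\label{lem:kernel}
In state one, starting from $y$, the location of the first test or trap entry has
distribution $\nu_y$.
\end{lemma}

\begin{proof}
This is immediate if $y$ is pooling or a trap. At $y\in S$ the agent holds
$x=y\pm\lambda$. If $x\in Z$, she tests at $x$. Otherwise she abstains and the
public moves to $x$. As pooling beliefs lie in $Z$, the point $x$ is then a trap or
again separating. So after the first step the signals move the belief by
$\pm\lambda$ until it meets $\Sigma$. The gambler's ruin formula gives $\eta_x$.
\end{proof}

For any precisions, $\Pr_1(L)$ is therefore the sum of
\[
 \beta^n\,\nu_{y_0}(z_0)\,\nu_{z_0-\alpha}(z_1)\cdots\nu_{z_{n-1}-\alpha}(\T_0)
\]
over $n\ge0$ and $z_0,\ldots,z_{n-1}\in Z$, where the term for $n=0$ is
$\nu_{y_0}(\T_0)$. The same holds for $U$ with $\T_1$. We now assume that
$\alpha\ge\lambda$, that is, $(1-p)\Lambda\le1$, and reduce this sum over paths to a
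scalar series.

With low cost and $y<u-\lambda$, put $k=\lceil(y-\ell-\lambda)^+/\alpha\rceil$ and
$v_i=y-k\alpha-i(\alpha-\lambda)$. Define
\begin{equation}\label{eq:Psi}
 \Psi(y)=\beta^k\Bigl[1-pq\sum_{i\ge0}(q\beta)^i
 \bigl(\one\{v_i>\ell-\lambda\}+(i+1)\,d\,\one\{v_i>\ell\}\bigr)\Bigr].
\end{equation}
The sum is finite if $\alpha>\lambda$.

\begin{lemma}\label{lem:descent}
Let $\alpha\ge\lambda$ and let the cost be low. From $y<u-\lambda$ no upper trap can
be reached, and $\Pr_1(L)=\Psi(y)$.
\end{lemma}

\begin{proof}
Below $u-\lambda$ the high type is in $F_0$ unless the belief is a lower trap. A
failure cannot raise the belief because $\alpha\ge\lambda$, so the process stays
below $u-\lambda$. Beliefs above $\ell+\lambda$ are pooling, and $k$ failures lead
to $v_0\le\ell+\lambda$.

From there only the high type tests. After $i$ failures and $j$ low signals, in any
order, the belief is $v_i-j\lambda$. The process is still active exactly when this
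exceeds $\ell-\lambda$, which forces $j\le1$. The histories with $j=0$ and $j=1$
have probabilities $(q\beta)^i$ and $(i+1)d(q\beta)^i$. Each active history yields
proof at the next date with probability $pq$. The bracket in \eqref{eq:Psi} is thus
the probability that proof is never found.
\end{proof}

Let $T=F_1$ with low cost and $T=Z$ with high cost. This set is empty or an upper
half-line contained in $(0,\infty)$. In particular $y_0\notin T$ whenever
$\pi\le1/2$.

\begin{theorem}\label{thm:exact}
Let $(1-p)\Lambda\le1$, with $c$, $V$, and $\pi$ arbitrary.

\emph{(i)} Suppose $y_0\notin T$. For $n\ge0$ let $z_n$ be the least point of $T$ in
$y_0-n\alpha+\lambda\mathbb Z$, and let $y_{n+1}=z_n-\alpha$. For $z\notin T$ put
\begin{equation}\label{eq:mass}
 \rho(z)=\sum_{n\ge0}\beta^n\,\nu_{y_n}(z)\prod_{j<n}\nu_{y_j}(z_j),
\end{equation}
keeping only $n=0$ if $T$ is empty. Then
\begin{gather*}
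 \Pr\nolimits_1(U)=\sum_{z\in\T_1}\rho(z),\qquad
 \Pr\nolimits_0(U)=\sum_{z\in\T_1}e^{y_0-z}\rho(z),\\
 \Pr\nolimits_1(L)=\sum_{z\in\T_0}\rho(z)
 +\beta\sum_{z\in Z\setminus T}\rho(z)\,\Psi(z-\alpha).
\end{gather*}
The remaining mass goes to proof in state one and to $L$ in state zero.

\emph{(ii)} Suppose $y_0\in T$. Put $x_0=y_0$ and
$x_{i+1}=x_i-\alpha+\lambda\one\{x_i\in S\}$, and let $k\le\infty$ be the first
index with $x_k\notin T$. Let $\xi_i=\beta^iq^{\#\{j<i:\,x_j\in S\}}$. Write $H(y)$
for any one of $\Pr_1(L)$, $\Pr_1(U)$, and $e^{-y}\Pr_0(U)$ when the prior is $y$.
Then
\[
 H(y_0)=\xi_kH(x_k)+\sum_{i<k,\ x_i\in S}
 \xi_i\,d\,\beta^{\one\{x_i-\lambda\in Z\}}H\bigl(\Gamma(x_i-\lambda)\bigr),
\]
where the first term is absent if $k=\infty$. Every value of $H$ on the right is
given by (i).
\end{theorem}

\begin{proof}
(i) Since $z_n-\lambda\notin T$ and $\alpha\ge\lambda$, we have $y_{n+1}\notin T$.
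The point $y_n$ lies on the lattice $y_0-n\alpha+\lambda\mathbb Z$. A walk with
steps $\pm\lambda$ that starts there, below $T$, can first meet $T$ only at $z_n$.
So as long as all tests take place in $T$, they take place at $z_0,z_1,\ldots$ in
this order.

By Lemma~\ref{lem:kernel}, $\rho(z)$ is the state-one probability that this sequence
is first interrupted by a trap entry or a test at $z\notin T$. Such a test requires
low cost and $z\in F_0$. Its failure leaves the public at $z-\alpha<u-\lambda$,
where Lemma~\ref{lem:descent} applies. This gives the formulas for state one, and
\eqref{eq:lr} gives $\Pr_0(U)$.

(ii) By \eqref{eq:lr}, each choice of $H$ is the state-one expectation of a bounded
function of the terminal belief, set to zero on proof. At $x_i\in T$ the high type
tests. If $x_i$ is pooling, the process moves to $x_{i+1}$ with probability $\beta$.
If it is separating, the process moves there with probability $q\beta$, and to
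$\Gamma(x_i-\lambda)$ with probability $d\beta^{\one\{x_i-\lambda\in Z\}}$. This
last point lies outside $T$. That is clear if $x_i-\lambda\notin T$. Otherwise both
types test and separate, so the low type is in $F_0$ and $\Gamma(x_i-\lambda)<0$.
Summing over $i$ proves the formula.
\end{proof}

If $\alpha/\lambda$ is rational, the sequence $(y_n)_{n\ge1}$ is periodic and
\eqref{eq:mass} is a finite combination of geometric series. The case
$\alpha=\lambda$, $\pi=1/2$ is the setting of Theorem~5.12 of \citet{CL}. There are
also open sets of parameters on which no infinite series is needed.

\begin{corollary}\label{cor:finite}
Let $\pi=1/2$, $(1-p)\Lambda<1$, and $c<\kappa/2$. If $\lambda\in Z$, there is no
upper cascade and $\Pr_1(L)=\Psi(0)$. If neither $\lambda$ nor $3\lambda$ is in $Z$,
then, with $\iota=\one\{-\lambda\in Z\}$,
\[
 \Pr\nolimits_0(U)=d^2,\qquad\Pr\nolimits_1(U)=q^2,\qquad
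 \Pr\nolimits_1(L)=qd\beta\,\Psi(-\alpha)+d\beta^\iota\,\Psi(-\lambda-\iota\alpha).
\]
\end{corollary}

\begin{proof}
In the first case $\lambda<\alpha$ gives $\lambda<u$, and Lemma~\ref{lem:descent}
applies at zero. In the second, $[\lambda,3\lambda]\subset N_1$, so two high signals
lead to the upper trap $2\lambda$. A high and then a low signal lead to a test at
zero. An initial low signal leads to $\Gamma(-\lambda)$. Lemma~\ref{lem:descent}
covers both continuations.
\end{proof}

In general the series cannot be avoided. For rational primitives, no formula made of
finitely many arithmetic operations, roots, and integer roundings could give the
following number.

\begin{proposition}\label{prop:trans}
Let $\pi=1/2$, $q=p=2/3$, $V=5$, and $c=7/3$. Then
\[
 \Pr\nolimits_1(L)=1-\frac8{15}\sum_{n\ge0}
 \Bigl(\frac37\Bigr)^n\Bigl(\frac23\Bigr)^{\lfloor n\log_23\rfloor}\approx0.2748,
\]
and this number is transcendental.
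\end{proposition}

\begin{proof}
Here the cost is high and \eqref{eq:gain} gives $T=Z=(\lambda,\infty)$. There is no
upper trap, and the complement of $\Sigma$ is $[-\lambda,\lambda]$. With
$\gamma=\alpha/\lambda=\log_23$ we have
$z_n=2\lambda-n\alpha+\lambda\lfloor n\gamma\rfloor$, and
$\nu_0(z_0)=q^2/(q^2+d^2)=4/5$.

For $n\ge1$ the only points of the lattice outside $\Sigma$ are $z_n-\lambda$ and
$z_n-2\lambda$. The starting point is $y_n=z_n-j_n\lambda$, where
$j_n=\lfloor n\gamma\rfloor-\lfloor(n-1)\gamma\rfloor\in\{1,2\}$. Hence
$\nu_{y_n}(z_n)=q^{j_n}/D$. Test number $n+1$ thus takes place with probability
$\frac45(\beta/D)^nq^{\lfloor n\gamma\rfloor}$, and $\beta/D=3/7$. Multiplying by
$p$ and summing gives the probability of proof, and so the formula.

Put $\vartheta=\gamma-1$, an irrational number in $(0,1)$, and
\[
 F_\vartheta(s,t)=\sum_{n\ge1}\ \sum_{k=1}^{\lfloor n\vartheta\rfloor}s^nt^k .
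\]
Summing over $k$ shows that
$\Pr_1(L)=\frac{19}{75}+\frac4{15}F_\vartheta(\frac27,\frac23)$. For irrational
$\vartheta\in(0,1)$, the value $F_\vartheta(s,t)$ is transcendental at all nonzero
algebraic $s,t$ with $|s|<1$ and $|s|\,|t|^\vartheta<1$
\citep[Theorem~1.1]{BL}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With a binary signal, a common cost, and a fixed bounty, an agent can leave only
four records short of proof. This limits how many private signals the public can
expect to learn, however generous the sponsor is. A long search is long because
agents keep testing without disclosing what they know. The tests never make the
eventual action less accurate on average. At a symmetric prior they help in the
state that cannot be proved, and they can almost triple the error in the state that
can.

Some questions remain open. When a signal outweighs a failed test, the paths between
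tests branch, and we have no scalar formula for the terminal probabilities.
Proposition~\ref{prop:sign} does not sign the state-one comparison at every
parameter value, and Theorem~\ref{thm:errors} covers only the symmetric prior. All
our comparisons concern the terminal action and leave out the cost of the tests.

\appendix
\section{Extremal constructions and the remaining proof}\label{app}

\subsection{Sharpness in Theorem~\ref{thm:time}}\label{app:time}

Fix $q$ and an integer $n\ge2$. Take $p$ so small that $(n+1)\alpha\le\lambda$, and
put
\[
 V=\frac1{\Lambda^2-1},\qquad c=\frac{p\Lambda^2}{\Lambda^4-1},\qquad y_0=3\lambda .
\]
By \eqref{eq:gain}, $F_0=(-2\lambda,u)$, $N_1=[u,2\lambda]$, and
$F_1=(2\lambda,\infty)$, with $0<u\le\alpha$. Hence
\[
 S=(-3\lambda,-\lambda]\cup[u-\lambda,u+\lambda)\cup(\lambda,3\lambda].
\]
For $0\le\varepsilon\le n\alpha$, the point $k\lambda-\varepsilon$ is separating if
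$-2\le k\le3$ and a lower trap if $k=-3$. If $k=4$ it is pooling, and failures bring
it back to $(3\lambda-\alpha,3\lambda]$. Each separating date changes $k$ by one and
adds at most $\alpha$ to $\varepsilon$.

In state zero, over the first $n$ separating dates, $k$ therefore follows a walk on
$\{-3,\ldots,3\}$. It starts at $3$, moves up with probability $d$ and down with
probability $q$, stays in place when it would move above $3$, and is absorbed at
$-3$. Let $\sigma$ be its absorption time. By \eqref{eq:lr}, every history ending at
a separating belief is at least $\Lambda^{-6}$ times as likely in state one as in
state zero. So $\E_\theta R\ge\Lambda^{-6}\,\E\min\{\sigma,n\}$ in both states. For
$q=1/2$ the expected absorption time from $k$ is $(k+3)(10-k)$, which is $42$ at
$k=3$. Let $q\downarrow1/2$ and then $n\to\infty$.

Now fix the other parameters and let $V\to\infty$. Eventually $\kappa\ge2$ and the
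cost is low. Then $G$ is nondecreasing, $Z=(\ell,\infty)$, and $\T_1=\varnothing$,
with $\ell=-\log V+O(1)$. By \eqref{eq:lr}, $\Pr_1(L)\le e^{\ell-\lambda-y_0}\to0$.
The probability of proof thus tends to one. It equals $p$ times the expected number
of tests, so $\liminf\E_1\tau\ge1/p$. In state zero $Y_\tau\le\ell$, and
\eqref{eq:step} gives $y_0-\ell\le\alpha\tau+\lambda R$. Hence
$\E_0\tau\ge(y_0-\ell-42\lambda)/\alpha$, which matches \eqref{eq:time} up to a
bounded term.

\subsection{Sharpness in Theorem~\ref{thm:errors}}\label{app:errors}

\emph{State zero.} Take $V=0$, $c=p/(1+\Lambda^2)$, and $(n+1)\alpha\le\lambda$.
Then $F_0=(-2\lambda,u)$ and $N_1=[u,\infty)$, with $0<u\le\alpha$. For
$0\le\varepsilon\le n\alpha$, the point $k\lambda-\varepsilon$ is separating if
$-2\le k\le1$, a lower trap if $k=-3$, and an upper trap if $k=2$. For $n$ dates,
$k$ is thus a walk from zero that moves up with probability $d$ and is absorbed at
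$-3$ and $2$. As $n\to\infty$, its probability of reaching $2$ within $n$ steps
tends to $(\Lambda^3-1)/(\Lambda^5-1)$.

\smallskip\noindent\emph{State one.} Take $\alpha=\lambda/k$ for an integer $k>n$,
and put $V=2/p-1$ and $c=2/(1+e^{\alpha/2})$. Then $\kappa=2$ and
$Z=(-\alpha/2,\infty)$. All beliefs are multiples of $\alpha$. Among these, the
beliefs below $-\lambda$ are lower traps and those in $[-\lambda,\lambda]$ are
separating. Those above $\lambda$ are pooling and return to exactly $\lambda$.

Unless the first two signals are low, the first test leaves the public at
$\lambda-\alpha$ or $-\alpha$. From then on, for $0<\varepsilon<\lambda$, the next
separating belief or trap is as follows.
\begin{center}
\begin{tabular}{@{}ccc@{}}\toprule
Current belief&Low signal&High signal\\\midrule
$\lambda$&$-\alpha$&$\lambda$\\
$\lambda-\varepsilon$&$-\varepsilon$&$\lambda$\\
$-\varepsilon$&$-\lambda-\varepsilon$ (trap)&$\lambda-\varepsilon-\alpha$\\\bottomrule
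\end{tabular}
\end{center}
On any such history with $R\le n$, the lower trap is entered at or above
$-\lambda-n\alpha$. Theorem~\ref{thm:time} gives $\Pr_0(R>n)\le42/n$. By
\eqref{eq:lr},
\[
 \Pr\nolimits_1(L)\ge d^2+\bigl(1-q^2-42/n\bigr)e^{-\lambda-n\alpha}.
\]
Letting $k\to\infty$ and then $n\to\infty$ gives $d^2(1+2q)/q$. The cost is low in
both constructions and a test occurs with positive probability.

\subsection{Proof of Proposition~\ref{prop:sign}}\label{app:sign}

If $c/\kappa<qd$, the cost is low and $e^\ell<qd/D$. By \eqref{eq:lr},
$\Pr_1(L)\le e^{\ell-\lambda}<d^2/D=b_1$.

For the last claim, failure of the cost condition in (a) means that the cost is low
and $\ell<-\alpha$. The interval $F_0=(\ell,u)$ does not depend on $q$. For $q$ near
$1/2$ both $0$ and $-\alpha$ are therefore pooling, and $\Pr_1(L)\le\beta^2<1/3$.
Meanwhile $b_1\to1/3$.

Now assume (a) or (b), so that $\beta\ge1/2$. With high cost there is no upper trap.
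A lower trap is entered either by an abstention at a belief of at least $-\lambda$
or by a test at a positive point. Hence $\Pr_1(L)\ge\min\{\Lambda^{-2},\beta\}>b_1$.

Let the cost be low. Condition (a) gives $\ell\ge-\alpha$. Condition (b) gives
$\ell\ge-\lambda$ and $\beta+\beta^2\ge1$. Write $g(y)$ for $\Pr_1(L)$ from $y$. For
$y\le\ell$ the belief is a trap or one low signal leads to a trap, so
$g(y)\ge d>b_1$.

\smallskip\noindent\emph{Case 1: $\ell\ge-\lambda$.} Put
$\underline g=\inf_{y\le0}g(y)$. Let $s=\beta$ if $\ell\ge-\alpha$ and $s=\beta^2$
otherwise. Under either condition $\beta+s\ge1$. Take $y\in(\ell,0]$, which is
separating because only the low type is in $N_0$. Two low signals lead to a trap. A
low and then a high signal lead to a test at $y$. These branches contribute
$d^2+qd\beta\,g(y-\alpha)$.

An initial high signal leads to $y'=\Gamma(y+\lambda)\le\lambda$. If $y'\le0$, this
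branch contributes at least $q\beta\underline g$. Suppose that $y'>0$. If the agent
abstained, then $y'\in N_1$ and $y'\ge u$. If she tested, then $\lambda>\alpha\ge u$.
Either way $y'-\lambda<u\le y'+\lambda$, so $y'$ is separating and a low signal
returns the public to a nonpositive belief. These two dates involve two tests only
if $y-\alpha>\ell$, which cannot happen when $\ell\ge-\alpha$. The branch thus
contributes at least $qds\underline g$ in every case, and
\begin{equation}\label{eq:rec}
 g(y)\ge d^2+qd\bigl[\beta g(y-\alpha)+s\underline g\bigr],\qquad \ell<y\le0 .
\end{equation}
It follows that $\underline g\ge\min\{d,\,d^2+qd\underline g\}$, and so
$\underline g\ge b_1$. Since $b_1=d^2+qdb_1$, inequality \eqref{eq:rec} shows that
$g(y-\alpha)>b_1$ implies $g(y)>b_1$. Induction along the multiples of $\alpha$,
starting at or below $\ell$, gives $g(0)>b_1$.

\smallskip\noindent\emph{Case 2: $\ell<-\lambda$.} Then (a) holds, and
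$-\alpha\le\ell$ gives $\alpha>\lambda$. At a belief $y\le\ell$ that is not a trap,
a low signal leads to a trap. A high signal leads to a test whose failure lowers the
belief. Hence
\[
 g(y)\ge\frac d{1-q\beta}\ge\frac{2d}{1+d},\qquad y\le\ell .
\]
If $\lambda<u$, the prior is pooling. Then $g(0)=\beta g(-\alpha)\ge d/(1+d)$, which
exceeds $b_1$ because $D>d+d^2$.

Otherwise $\lambda\in N_1$. An initial low type tests, and her failure leads to the
trap $-\lambda-\alpha$. A high and then a low signal lead to a test at zero. Using
$2q/(1+d)>2/3$, $d<1/2$, and $D>3/4$, we obtain
\[
 g(0)\ge\frac d2\Bigl(1+\frac{2qd}{1+d}\Bigr)
 >\frac d2\Bigl(1+\frac{2d}3\Bigr)>\frac{4d^2}3>b_1 .
\]
This completes the proof.\qed

\begin{thebibliography}{99}

\bibitem[Ali(2018)]{Ali}
Ali, S.N. (2018). Herding with costly information.
\textit{Journal of Economic Theory} 175, 713--729.

\bibitem[Banerjee(1992)]{Banerjee}
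Banerjee, A.V. (1992). A simple model of herd behavior.
\textit{Quarterly Journal of Economics} 107(3), 797--817.

\bibitem[Bikhchandani et~al.(1992)]{BHW}
Bikhchandani, S., Hirshleifer, D., Welch, I. (1992). A theory of fads, fashion,
custom, and cultural change as informational cascades.
\textit{Journal of Political Economy} 100(5), 992--1026.

\bibitem[Bugeaud and Laurent(2023)]{BL}
Bugeaud, Y., Laurent, M. (2023). Transcendence and continued fraction expansion of
values of Hecke--Mahler series. \textit{Acta Arithmetica} 209, 59--90.
arXiv:2203.12901.

\bibitem[Burguet and Vives(2000)]{BV}
Burguet, R., Vives, X. (2000). Social learning and costly information acquisition.
\textit{Economic Theory} 15(1), 185--205.

\bibitem[Cheredina and Lukyanov(2025)]{CL}
Cheredina, D., Lukyanov, G. (2025). Verification and the risk of a wrong cascade.
arXiv:2508.20538.

\bibitem[Hendricks et~al.(2012)]{HSW}
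Hendricks, K., Sorensen, A., Wiseman, T. (2012). Observational learning and demand
for search goods. \textit{American Economic Journal: Microeconomics} 4(1), 1--31.

\bibitem[Le et~al.(2017)]{LSB}
Le, T.N., Subramanian, V.G., Berry, R.A. (2017). Information cascades with noise.
\textit{IEEE Transactions on Signal and Information Processing over Networks} 3(2),
239--251.

\bibitem[Loxton and van der Poorten(1977)]{LvdP}
Loxton, J.H., van der Poorten, A.J. (1977). Arithmetic properties of certain
functions in several variables III.
\textit{Bulletin of the Australian Mathematical Society} 16, 15--47.

\bibitem[Pastine and Pastine(2006)]{PP}
Pastine, I., Pastine, T. (2006). Signal accuracy and informational cascades.
Working paper.

\bibitem[Poojary and Berry(2020)]{PB}
Poojary, P., Berry, R. (2020). Impact of fake agents on information cascades.
arXiv:2005.05518.

\bibitem[Smith and S{\o}rensen(2000)]{SS}
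Smith, L., S{\o}rensen, P. (2000). Pathological outcomes of observational learning.
\textit{Econometrica} 68(2), 371--398.

\bibitem[Wu et~al.(2025)]{WPB}
Wu, S., Poojary, P., Berry, R. (2025). Observational learning with a budget.
arXiv:2504.19396.

\end{thebibliography}
\end{document}
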